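# The Rate–Regret Function of Quantized and Censored Online Kernel Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the price in regret of quantization and communication censoring in high dimension. An adaptive environment chooses convex costs that are 1-Lipschitz in $L^2(\mu)$, and the benchmark is the unit ball of a reproducing kernel Hilbert space whose covariance operator has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. A sensor that shares a random seed with a learner may send it $b$ bits in a fraction $p$ of the $T$ time slots, where $1/p$ is an integer. We prove that the minimax regret is asymptotic to $\sqrt{vT/p}$, where
$$b=\sum_j\log_2\frac{v+\lambda_j}{v-\lambda_j},$$
when first $T\to\infty$ and then $b\to\infty$ with $\lambda_m/\lambda_1\to1$ for every $m$. The converse covers arbitrary encoders, memory, feedback, and data-dependent censoring. For periodic Gaussian kernels of small bandwidth, the formula reveals a critical bit rate above which quantization does not affect even the leading constant of the regret. For networks with fixed message length, kernels of large effective dimension, and vertex connectivity equal to the minimum degree, we determine the leading constant exactly for linear costs, and within a factor $\sqrt{N/(N-1)}$ for convex costs on $N$ agents.

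**Index Terms.** Decentralized online kernel learning, quantization, communication censoring, minimax regret, posterior matching.

## I. Introduction

Decentralized online kernel learning lets networked agents fit a common nonlinear model to streaming data [1], [2]. Its main expense is communication, which is usually reduced in two ways. Quantization shortens messages, and censoring omits those judged uninformative [3], [4]. Xu, Wang, Chen, and Tian [1] combine the two in QC-ODKLA. They note a trade-off between communication and regret, and report little loss with three bits per coordinate. This raises three questions. What is the best possible trade-off? Can quantization be free of loss? Should a bit budget be met by quantizing or by censoring?

Bounds that hide constants cannot settle these questions. The order of the cost of gradient quantization is understood in stochastic optimization [5]. Online learning on graphs has bounds that match up to logarithms, for strategies that forward compressed gradients [6] and for gossip with a prescribed compressor [7], [8]. Exact minimax regret is known without communication constraints [9], and sharp bounds are known under a switching budget without quantization [10].

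The closest exact results with a bit constraint concern other problems. Lin, Kostina, and Hassibi [11] find the optimal high-dimensional contraction factor of quantized gradient descent on one fixed strongly convex function. Data-rate theorems in control concern a given linear plant [12], [13]. To our knowledge, no counterpart of Shannon's rate–distortion function was known for adversarial regret, even on the Euclidean ball.

This paper supplies one. Our contributions are as follows.

- We prove achievability and converse bounds for one link, for every trace-class spectrum and all convex costs that are Lipschitz in $L^2(\mu)$. For integer $1/p$, they meet when messages are long and no top eigenvalue is isolated.
- Under the bounded-gradient assumption of [1], with $\bar b$ bits per coordinate and dimension tending to infinity, the minimax regret is $\sqrt{(T/p)(2^{\bar b}+1)/(2^{\bar b}-1)}$. Every censoring rule is then strictly worse than spreading the same bits over all slots.
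- For periodic Gaussian kernels of vanishing bandwidth, we find a finite critical rate. In input dimension at least five, three bits per effective dimension in every slot give the unconstrained minimax constant.
- For a network of fixed bandwidth and kernels of large effective dimension, we give sharp bounds in which the kernel enters only through its trace.

The converse uses the posterior matching scheme of feedback communication [14], [15] as an *adversary*. Its analysis borrows Talagrand's calculation for triangular transport [16] and the orthogonal moves of [9]. The algorithms use channel simulation by rejection sampling [17], unbiased random codebooks in the spirit of [18], and network coding [19].

Sections II and III give the model. Section IV develops the algorithms, Section V presents the theorems, and Section VI evaluates them in two examples. Section VII concludes.

**Notation.** $\|\cdot\|$ is the Hilbert norm, $x_+=\max(x,0)$, and $h$ is the binary entropy in nats. The law of a sequence of independent standard normal variables is $\gamma$. The letter $C$ denotes absolute constants.

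## II. Preliminaries

### A. Network and communication models

**Network Model.** There are $N\ge2$ agents on a known connected undirected graph $\mathcal G$, with minimum degree $d_{\min}$ and vertex connectivity $k$. For the complete graph, $k=N-1$.

**Communication Model.** Each slot $t$ has four stages.

1. Every agent commits to a model.
2. The environment, knowing the protocol and the whole past, chooses the costs. Each agent observes its own.
3. A fresh common seed $\omega_t$ is revealed. The seeds, including an initial one, supply all of the protocol's randomness.
4. Every agent either stays silent or broadcasts a $b$-bit word to its neighbors.

Each agent broadcasts at most $pT$ times, where $0<p\le1$. Words and silences may depend arbitrarily on what the agent knows. We write
$$B=b\ln2,\qquad r=\max_{0\le q\le p}\{h(q)+qB\}.$$
Thus $r$ is an agent's capacity in nats per slot, including the information carried by timing.

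### B. Kernel spectrum

Let $\mathcal H$ be the separable RKHS of a kernel $\kappa$, and let $\mu$ be a known input distribution with $\tau=\int\kappa(x,x)\,d\mu\in(0,\infty)$. The covariance operator $\Sigma$, defined by $\langle f,\Sigma f\rangle=\|f\|_{L^2(\mu)}^2$, has trace $\tau$. We discard its null space and use coordinates in its eigenbasis. The eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and the *effective dimension* is $d_e=\tau/\lambda_1$.

Define the **rate–regret function**
$$R(v)=\sum_j\ln\frac{v+\lambda_j}{v-\lambda_j}=2\sum_{l\text{ odd}}\frac{\operatorname{tr}\Sigma^l}{l\,v^l},\qquad v>\lambda_1. \tag{1}$$
It decreases continuously from $\infty$ to $0$. Let $\nu$ be its inverse. Let $R_m,\nu_m$ be the same functions with the $m$ largest eigenvalues removed, with $\nu_m=0$ if none remains. By (1), $vR(v)$ is strictly decreasing, so
$$B\,\nu(B)\ \text{is strictly increasing in }B. \tag{2}$$

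## III. Problem Statement

**Assumption 1.** Every cost $\mathcal L:\mathcal H\to\mathbb R$ is convex and satisfies $|\mathcal L(f)-\mathcal L(f')|\le\|f-f'\|_{L^2(\mu)}$.

One example is the root-mean-square error against an arbitrary time-varying target. Another is the risk of a convex 1-Lipschitz loss with inputs from $\mu$ and time-varying labels. Subgradients lie in
$$K=\Big\{g:\sum_jg_j^2/\lambda_j\le1\Big\},$$
and every linear cost $\langle g,\cdot\rangle$ with $g\in K$ is allowed. After scaling, $\Sigma=I_d$ gives the bounded-gradient assumption that [1] makes in the random feature space.

On a network, the regret of agent $a$, whose models are $f_{a,t}\in\mathcal H$, is
$$\frac1N\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{i,t}(f_{a,t})-\inf_{\|f\|\le1}\frac1N\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{i,t}(f).$$
Let $V_T^{\mathcal G}$ be the minimax expected regret of the worst agent, over protocols whose incurred costs are integrable.

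The basic case is a *single link*. A sensor observes one cost $\mathcal L_t$ per slot and transmits under the constraints above. A learner, who observes no costs but may send unlimited feedback, plays $f_t$. Let $V_T$ be the minimax value of
$$\mathbb E\Big[\sum_t\mathcal L_t(f_t)-\inf_{\|f\|\le1}\sum_t\mathcal L_t(f)\Big].$$
We write $\underline v$ and $\overline v$ for the lower and upper limits of $V_T^2/T$ as $T\to\infty$, and define $\underline v^{\mathcal G},\overline v^{\mathcal G}$ likewise.

**Remark 1.** In [1], each agent is charged only its own cost. Independent gradient descent makes that regret $O(N\sqrt T)$ without communication. We therefore use the global regret of [7], [8].

## IV. Algorithm Development

### A. Spectrally quantized gradient descent on a link

Fix a design rate $B_0\ge2$ and put $v=\nu(B_0)$. Define
$$\delta_j=\frac{v-\lambda_j}{v+\lambda_j},\qquad \beta_j=1+\delta_j,\qquad q_j=\frac{v\delta_j}{\lambda_j},\qquad \Delta=\sum_j(1-\delta_j^2).$$
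Then $\sum_j\ln(1/\delta_j)=B_0$, so $\delta_j\ge e^{-B_0}$ and $\Delta\le2B_0$. Direct substitution gives
$$\beta_j+q_j=\frac v{\lambda_j},\qquad \frac{\beta_j^2\delta_j}{q_j}=1-\delta_j^2. \tag{3}$$
Also set $s=\ln(3B_0)$, $W=2\exp(B_0+3\sqrt{2B_0s})$, $M=\lceil2B_0W\rceil$, and $\epsilon_0=(1-1/W)^M$.

A vector $g\in K$ is quantized in three steps.

*Gain.* Let $Q=\sum_jq_jg_j^2\le v$. Round it up to a positive multiple $\bar Q$ of $v/\lceil B_0\rceil$. Put $\theta=\bar Q/\Delta$ and $a_j=g_j\sqrt{q_j/\theta}$, so that $\|a\|^2\le\Delta$.

*Target law.* For $\xi\sim\gamma$, let $P_a$ be the law of $(a_j+\delta_j\xi_j)_j$ conditioned on
$$\Big|\sum_ja_j\delta_j\xi_j\Big|\le2\sqrt{\Delta s},\qquad \sum_j(1-\delta_j^2)\xi_j^2\ge\Delta-2\sqrt{\Delta s}. \tag{4}$$

*Selection.* Draw $M$ independent candidates from $\gamma$ using the seed. Accept each candidate $Z$ with probability $W^{-1}(dP_a/d\gamma)(Z)$. Send $\bar Q$ and the index of the first accepted candidate, decoded as
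$$\hat g_j=\frac{\sqrt{\theta/q_j}\,Z_j}{1-\epsilon_0}.$$
If none is accepted, send a special word, decoded as $\hat g=0$.

> **Algorithm 1** (for integer $n=1/p$). For each epoch $l$ of $n$ slots:
> 1. Play the model with coordinates $f_{l,j}=-\eta\beta_j\sum_{l'<l}\hat g_{l',j}$.
> 2. At the sensor, let $g_l\in K$ be the sum of the epoch's subgradients at $f_l$, divided by $n$.
> 3. If the epoch is complete, quantize $g_l$ and transmit it in the last slot.

### B. Extension to networks

On a network we use a simpler quantizer, with its own codebook size $M\ge2$. Write $g=c\,\Sigma^{1/2}e$, where $\|e\|=1$ and $0\le c\le1$. Among $M$ independent candidates from $\gamma$, select the one, $Z$, that maximizes $\langle Z,e\rangle$. Draw an independent sign $\varsigma$ with mean $c$, and set
$$\hat g=\varsigma\,\Sigma^{1/2}Z/w_M, \tag{5}$$
where $w_M\sim\sqrt{2\ln M}$ is the expected maximum of $M$ standard normal variables.

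After each epoch, every agent applies (5) independently to its average subgradient. During the next epoch, network coding delivers all indices and signs to all agents. With $\hat g_l$ the average of the $N$ decoded vectors, every agent plays $-2\eta\sum_{l'\le l-2}\hat g_{l'}$ in epoch $l$.

## V. Regret Analysis

We first convert unbiased quantization into a regret bound.

**Lemma 1.** *Let $\delta_j\in(0,1]$ be bounded away from zero, and let $\beta_j=1+\delta_j$. Suppose that, given the past and $g_l$, the vector $\hat g_l$ has mean $g_l$ and*
$$\sum_j\Big(\beta_jg_{l,j}^2+\frac{\beta_j^2}{\delta_j}\operatorname{Var}\hat g_{l,j}\Big)\le A. \tag{6}$$
*Let $f_{l,j}=-\eta\beta_j\sum_{l'<l}\hat g_{l',j}$ with $\eta=(AJ)^{-1/2}$, and let $G=\sum_{l\le J}g_l$. Then*
$$\mathbb E\Big[\sum_{l\le J}\langle g_l,f_l\rangle+\|G\|\Big]\le\sqrt{AJ}.$$

*Proof.* Put $\hat G=\sum_l\hat g_l$. Conditional unbiasedness gives
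$$\mathbb E\sum_lg_{l,j}f_{l,j}=\frac{\eta\beta_j}2\,\mathbb E\Big[\sum_l\hat g_{l,j}^2-\hat G_j^2\Big],\qquad \mathbb E(G_j-\hat G_j)^2=\mathbb E\sum_l\operatorname{Var}\hat g_{l,j}.$$
By Young's inequality, $\|G\|\le\frac1{2\eta}+\frac\eta2\|G\|^2$ and $G_j^2\le\beta_j\hat G_j^2+(\beta_j/\delta_j)(G_j-\hat G_j)^2$. On adding, the terms $\hat G_j^2$ cancel. Since $\beta_j+\beta_j/\delta_j=\beta_j^2/\delta_j$, the total is at most $\frac1{2\eta}+\frac\eta2AJ$. ∎

**Lemma 2.** *The quantizer of Section IV-A is well defined and unbiased, uses at most $\exp(B_0+C\sqrt{B_0\ln B_0})$ words, and satisfies (6) with $A=(1+C/B_0)v$.*

*Proof.* By Kakutani's theorem, the law of $X=(a_j+\delta_j\xi_j)_j$ is absolutely continuous with respect to $\gamma$. Its log-density at $X$ is
$$B_0+\tfrac12\|a\|^2+\sum_ja_j\delta_j\xi_j-\tfrac12\sum_j(1-\delta_j^2)\xi_j^2.$$
On the event (4), this is at most $B_0+3\sqrt{\Delta s}$.

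The first condition in (4) fails with probability at most $2e^{-2s}$. The second fails with probability at most $e^{-s}$, by the bound $\mathbb P(\sum_j c_j(\xi_j^2-1)\le-2\|c\|\sqrt s)\le e^{-s}$ for $c_j\ge0$ [20, Lemma 1]. Hence (4) has probability at least $1-1/B_0\ge1/2$, and $dP_a/d\gamma\le W$.

The event (4) is invariant under $\xi\mapsto-\xi$. So $P_a$ has mean exactly $a$, and its $j$th variance is at most $\delta_j^2/(1-1/B_0)$. An accepted candidate has law $P_a$, and all candidates are rejected with probability exactly $\epsilon_0\le e^{-2B_0}$. Therefore $\mathbb E\hat g=g$ and
$$\operatorname{Var}\hat g_j\le\frac1{1-\epsilon_0}\Big(\epsilon_0g_j^2+\frac{\theta\delta_j^2}{q_j(1-1/B_0)}\Big).$$
Using (3), $\|g\|^2\le v$, and $\theta\Delta=\bar Q\le Q+v/B_0$, we obtain
$$\sum_j\frac{\beta_j^2}{\delta_j}\operatorname{Var}\hat g_j\le\frac1{1-\epsilon_0}\Big(4e^{-B_0}v+\frac{\bar Q}{1-1/B_0}\Big)\le Q+\frac{Cv}{B_0}.$$
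Again by (3), $\sum_j\beta_jg_j^2+Q=v\sum_jg_j^2/\lambda_j\le v$, which gives (6). Finally, there are at most $\lceil B_0\rceil M+1$ words. ∎

**Theorem 1 (achievability).** *Under Assumption 1, let $1/p$ be an integer, $B_0\ge2$, and $B\ge B_0+C\sqrt{B_0\ln B_0}$. Then for every $T$,*
$$V_T^2\le\Big(1+\frac C{B_0}\Big)\frac{\nu(B_0)}p\Big(T+\frac1p\Big).$$

*Proof.* Algorithm 1 transmits $\lfloor pT\rfloor$ times. By convexity, its regret is at most $n$ times the quantity in Lemma 1, with $J=\lceil T/n\rceil$. Apply Lemma 2. ∎

The main result is the converse.

**Theorem 2 (converse).** *Under Assumption 1, for every spectrum, every $b$ and $p$, and every integer $m\ge1$,*
$$\underline v\ge\Big(1-\frac{12}{p\,m^{1/3}}\Big)\frac1p\,\nu_m\Big(B+\ln\frac ep\Big).$$
*The bound holds even if all costs are linear.*

*Proof.* See Appendix A. ∎

**Theorem 3 (coding theorem).** *Fix an integer $1/p$. Along any sequence of single-link problems satisfying Assumption 1 with $B\to\infty$ and $\lambda_m/\lambda_1\to1$ for every fixed $m$,*
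$$\underline v\sim\overline v\sim\nu(B)/p.$$

*Proof.* By (2) and the monotonicity of $\nu$, multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$. Theorem 1 thus gives the upper bound.

For the lower bound, fix $m,m'$ and $\varepsilon\in(0,1)$. Eventually $\lambda_{m+m'}\ge(1-\varepsilon)\lambda_1$. For $v>\lambda_{m+1}$, each of the first $m$ terms of $R(v/(1-\varepsilon))$ is then at most each of the first $m'$ terms of $R_m(v)$. Hence $R(v/(1-\varepsilon))\le(1+m/m')R_m(v)$. By (2), for every $x>0$,
$$\nu_m(x)\ge\frac{1-\varepsilon}{1+m/m'}\,\nu(x).$$
Apply Theorem 2. Then let $m'\to\infty$, $\varepsilon\to0$, and finally $m\to\infty$. ∎

**Remark 2.** In this regime, no data-dependent censoring rule improves on a periodic schedule. At a fixed average rate $pB$, the value $\nu(B)/p$ is proportional to $B\nu(B)$. By (2), it is smallest at $p=1$.

The next theorem treats networks in the complementary regime of short messages.

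**Theorem 4 (networks).** *Under Assumption 1, fix $\mathcal G$, $b$, and $p$. As $d_e\to\infty$, uniformly over kernels,*
$$(1-o(1))\Big(1-\frac1N\Big)^2\frac{2\tau}{d_{\min}\,r}\le\underline v^{\mathcal G}\le\overline v^{\mathcal G}\le(1+o(1))\Big(1-\frac1N\Big)\frac{2\tau}{k\,r}.$$
*If the costs are known to be linear, the lower bound still holds and the last factor $1-1/N$ can be replaced by its square.*

*Proof.* See Appendix B. ∎

**Remark 3.** Trees, cycles, grids, hypercubes, and complete graphs all have $k=d_{\min}$. On such graphs, the minimax regret for linear costs is asymptotic to $(1-1/N)\sqrt{2\tau T/(kr)}$. All kernels with $\kappa(x,x)=1$ then have the same limit, and censoring matters only through the capacity $r$.

## VI. Examples

Both examples concern a single link with a fixed integer $1/p$.

**Bounded gradients in a feature space.** Let $\Sigma=I_d$ and $b/d\to\bar b>0$. Then $\nu(B)=\coth(B/2d)$, and Theorem 3 gives
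$$\lim_{d\to\infty}\underline v=\lim_{d\to\infty}\overline v=\frac1p\cdot\frac{2^{\bar b}+1}{2^{\bar b}-1}. \tag{7}$$
At the three bits per coordinate used in [1], quantization multiplies the minimax regret by $\sqrt{9/7}\approx1.134$.

The value (7) can also be attained deterministically, by the difference quantization used in [1] with a sphere covering in place of the scalar grid. Fix $a>1/(2^{\bar b}-1)$. A ball of radius $a+1$ can be covered by $e^{o(d)}(1+1/a)^d\le2^b$ balls of radius $a$ [21]. The sensor can therefore keep an estimate $\hat G_t$ within $a$ of the running gradient sum. Playing $-\eta\hat G_{t-1}$ gives regret at most $\frac1{2\eta}+\frac\eta2(1+2a)T$ on every sequence. Optimize $\eta$, and use epochs when $p<1$.

**Gaussian kernel.** Let $\mu$ be uniform on the unit torus of dimension $D$, and let $\kappa$ be the periodized Gaussian kernel of bandwidth $\sigma$. Its eigenvalues are $\lambda_1e^{-2\pi^2\sigma^2\|w\|^2}$ for $w\in\mathbb Z^D$.

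As $\sigma\to0$, we have $\lambda_m/\lambda_1\to1$ for every $m$. Riemann sums give $d_e\sim(2\pi\sigma^2)^{-D/2}$ and $d_e^{-1}\sum_j(\lambda_j/\lambda_1)^l\to l^{-D/2}$. The latter ratios are at most 1, so dominated convergence in (1) gives, for $0<z<1$,
$$\frac{R(\lambda_1/z)}{d_e\ln2}\longrightarrow F(z):=\frac2{\ln2}\sum_{l\text{ odd}}\frac{z^l}{l^{1+D/2}}.$$
If $b/d_e\to\bar b>0$, Theorem 3 yields
$$\underline v\sim\overline v\sim\frac{\lambda_1}{p\,z^*},\qquad z^*=\max\{z\in[0,1]:F(z)\le\bar b\}.$$

Without communication constraints, the minimax regret lies between $\sqrt{\lambda_2T}$ and $\sqrt{\lambda_1T}$. The upper bound is gradient descent. For the lower bound, choose randomly signed gradients of norm $\sqrt{\lambda_2}$ in the top two eigendirections, each orthogonal to the current sum.

Since $F(1)$ is finite, there is a phase transition. At $p=1$, quantization is asymptotically free **if and only if** $\bar b\ge F(1)$.

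| Input dimension $D$ | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Critical bits per effective dimension | 4.87 | 3.56 | 2.96 | 2.89 |

## VII. Conclusion

The function (1) gives the trade-off among bits, transmissions, and regret on a link in the high-dimensional regime of Theorem 3. Its low-rate form, $R(v)\approx2\tau/v$, governs networks of fixed bandwidth. The lower bounds concern adaptive environments and the whole class in Assumption 1. They do not rule out smaller regret for i.i.d. data or for one particular loss. We have not determined the exact constants in low dimension, on graphs with $k<d_{\min}$, or when propagation delay is as costly as quantization.

## Appendix A: Proof of Theorem 2

We may assume $\lambda_{m+1}>0$. Fix an integer $d\ge m$ with $\lambda_{d+1}>0$, a real number $n\ge1$, and $\bar R>0$. Put
$$\epsilon=m^{-1/3},\qquad \ell_j=\min(\lambda_{j+1},\lambda_{m+1})\quad(1\le j\le d).$$
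Define $v>\ell_1$ by $\sum_{j\le d}R_j=\bar R$, where $R_j=\ln\frac{v+\ell_j}{v-\ell_j}$ in this appendix. The list $(\ell_j)$ includes $\lambda_{m+1},\dots,\lambda_{d+1}$, so the supremum of $v$ over $d$ is at least $\nu_m(\bar R)$.

The environment uses linear costs $\langle g_t,\cdot\rangle$ and works in blocks of $L\ge2$ slots. Steps 1–4 treat one block, conditionally on everything before it.

**Step 1: The adversary.** All gradients lie in the span of the first $d+1$ eigenvectors. Choose a $d$-dimensional subspace of this span orthogonal to the sum of all earlier gradients. By Cauchy interlacing, it has orthonormal coordinates in which $\sum_jg_j^2/\ell_j\le1$ implies $g\in K$. Set
$$\alpha_j=\frac1Z\frac{\ell_j}{v^2-\ell_j^2},\qquad \sigma_j^2=\alpha_j\ell_j,$$
with $Z$ chosen so that $\sum_j\alpha_j=1$. The $m$ largest weights are equal, so $\alpha_j\le\epsilon^3$.

Let $O_t$ be what the learner receives in slot $t$, possibly silence. Let $\mathcal F_t$ be generated by the block's seeds and observations before slot $t$. The learner's model $f_t$ is $\mathcal F_t$-measurable.

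The adversary maintains a standard Gaussian vector $\zeta_t\in\mathbb R^d$ independent of $\mathcal F_t$, starting from a fresh $\zeta_1$. For $j=1,\dots,d$ in order, let $y_{t,j}$ be $\zeta_{t,j}$ clipped to $[-c_{t,j},c_{t,j}]$, where
$$\alpha_jc_{t,j}^2=1+\epsilon-\sum_{i<j}\alpha_iy_{t,i}^2.$$
It plays $g_{t,j}=\sigma_jy_{t,j}/\sqrt{1+\epsilon}$. Then $g_t\in K$. By symmetry, $\mathbb E[g_t\mid\mathcal F_t]=0$, so the learner's expected cost is zero.

Let $\chi_{t,j}=\mathbf 1\{|\zeta_{t,j}|<c_{t,j}\}$. This equals 1 whenever $\sum_i\alpha_i\zeta_{t,i}^2<1+\epsilon$. That sum has mean 1 and variance at most $2\epsilon^3$, so Chebyshev's inequality gives
$$\mathbb E\chi_{t,j}\ge1-2\epsilon. \tag{8}$$

After the slot, let $P_t$ be the law of $\zeta_t$ given $\mathcal F_{t+1}$. Let $\pi_t$ be the probability of the realized $O_t$ given $\mathcal F_t$ and $\omega_t$. By Bayes' rule,
$$dP_t/d\gamma\le1/\pi_t. \tag{9}$$
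The adversary now restores Gaussianity by setting
$$\zeta_{t+1,j}=\Phi^{-1}\big(F_{t,j}(\zeta_{t,j}\mid\zeta_{t,1},\dots,\zeta_{t,j-1})\big).$$
Here $\Phi$ is the standard normal distribution function, and $F_{t,j}$ is the conditional distribution function of coordinate $j$ under $P_t$. Then $\zeta_{t+1}$ is standard Gaussian and independent of $\mathcal F_{t+1}$.

Almost surely $\zeta_t=\Gamma_t(\zeta_{t+1})$, where $\Gamma_t$ is the Knothe–Rosenblatt map from $\gamma$ to $P_t$. This map is *triangular increasing*: its $j$th coordinate depends only on the first $j$ variables and increases in the $j$th. Define
$$\iota_{t,j}=-\ln\partial_j\Gamma_{t,j}(\zeta_{t+1}).$$
All conditional laws here are absolutely continuous, and monotone functions are differentiable almost everywhere. The derivatives and chain rules below therefore hold almost surely.

**Step 2: Information bounds.** Let $\phi$ be the standard normal density. Let $\psi$ be the identity or a symmetric clipping function, and put $w(z)=\phi(z)^{-1}\int_z^\infty\psi\phi$. Then $0\le w\le1$. For $\xi$ standard normal and $U$ nondecreasing with $\mathbb EU(\xi)^2<\infty$, integration by parts gives
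$$\mathbb E[U(\xi)\psi(\xi)]=\int w\phi\,dU\ge\mathbb E[U'(\xi)w(\xi)]. \tag{10}$$
For the identity, $w=1$. For clipping at $c$, taking $U(z)=z$ gives $\mathbb Ew(\xi)=\mathbb P(|\xi|<c)$.

The change of variables under $\Gamma_t$ reads
$$\ln\frac{dP_t}{d\gamma}(\zeta_t)=\sum_j\Big(\iota_{t,j}+\tfrac12\zeta_{t,j}^2-\tfrac12\zeta_{t+1,j}^2\Big). \tag{11}$$
Each summand is a conditional log-density ratio, and is integrable by the chain rule for relative entropy. Both $\zeta_t$ and $\zeta_{t+1}$ are standard Gaussian, so (9) and (11) give
$$\mathbb E\sum_{t,j}\iota_{t,j}\le H:=\sum_t\mathbb E\ln(1/\pi_t). \tag{12}$$

We also need to show that silence has little effect. Put $\varphi(x)=e^{-x}-1+x\ge0$. In (11), use $\frac12x^2-\frac12z^2\ge xz-z^2$. Then condition on $\mathcal F_{t+1}$ and apply (10) to each $\Gamma_{t,j}$ in its last variable. As in [16], this yields
$$\mathbb E\Big[\sum_j\varphi(\iota_{t,j})\,\Big|\,\mathcal F_{t+1}\Big]\le\ln(1/\pi_t).$$
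Let $S_t$ indicate silence in slot $t$. Since $\pi\ln(1/\pi)\le1$, we have $\mathbb E[S_t\sum_j\varphi(\iota_{t,j})]\le1$.

Convexity and $\varphi(\epsilon)\ge\epsilon^2/3$ give $x_+\le\epsilon+3\varphi(x)/\epsilon$. As $\sum_j\sigma_j^2\le v$ and $\sigma_j^2\le\epsilon^3v$, it follows that
$$\mathbb E\Big[S_t\sum_j\sigma_j^2(\iota_{t,j})_+\Big]\le4\epsilon v. \tag{13}$$

**Step 3: One coordinate.** Let $u_t=\zeta_1+\sum_{t'<t}y_{t'}$. Given $\mathcal F_t$, induction shows that $u_t$ is a triangular increasing function of $\zeta_t$. Fix $j$, omit it from the notation, and let $\rho_t=\partial u_{t,j}/\partial\zeta_{t,j}$. The chain rule gives
$$\rho_1=1,\qquad\rho_{t+1}=(\rho_t+\chi_t)e^{-\iota_t}. \tag{14}$$

Condition on $\mathcal F_t$ and the first $j-1$ coordinates of $\zeta_t$. Apply (10) to $u_t$ and to $y_t$, with $\psi$ the clipping at $c_t$. Writing $w_t=w(\zeta_t)$, we obtain
$$\mathbb E[u_{t+1}^2-u_t^2]\ge\mathbb E[w_t(2\rho_t+\chi_t)]\ge\mathbb E\Big[w_t\int_{\rho_t}^{\rho_t+\chi_t}2x\,dx\Big]. \tag{15}$$
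Since $\mathbb Ew_t=\mathbb E\chi_t$, (8) gives $\mathbb E[w_t\chi_t]\ge1-4\epsilon$.

Define
$$a=n\frac{v-\ell_j}{2\ell_j},\qquad a'=a+n,\qquad \Psi(z)=\int_0^z\frac{2[(x-a)(a'-x)]_+}x\,dx.$$
Then $\Psi$ is nondecreasing, $z\Psi'(z)\le n^2/2$, and $\Psi(\infty)=n(a+a')-2aa'R_j$. For every $x>0$,
$$2x\ge2(a+a')-\frac{2aa'}x-\Psi'(x).$$
Insert this into (15), use $w_t\le1$ in the two subtracted terms, and sum over $t$:
$$\mathbb Eu_{L+1}^2\ge2(a+a')(1-4\epsilon)L-2aa'\,\mathbb E\sum_t\ln\frac{\rho_t+\chi_t}{\rho_t}-\mathbb E\sum_t\big[\Psi(\rho_t+\chi_t)-\Psi(\rho_t)\big]. \tag{16}$$

By (14), the first sum equals $\sum_t\iota_t+\ln\rho_{L+1}$. By (10) and Cauchy–Schwarz, $\mathbb E\rho_{L+1}\le\mathbb E[u_{L+1}\zeta_{L+1}]\le L+1$. Hence $\mathbb E\ln\rho_{L+1}\le\ln(L+1)$.

The second sum is at most $\Psi(\infty)+\sum_t[\Psi(\rho_t+\chi_t)-\Psi(\rho_{t+1})]$. Each new bracket is at most $\Psi(\infty)$, and by (14) it is also at most $\frac{n^2}2(\iota_t)_+$. If $M_L$ counts the block's non-silent slots, the second sum is therefore at most
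$$\Psi(\infty)(1+M_L)+\frac{n^2}2\sum_tS_t(\iota_t)_+.$$

**Step 4: One block.** Restore the index $j$. The weights were chosen so that
$$\sum_j\sigma_j^2(a_j+a_j')=nv,\qquad 2\sigma_j^2a_ja_j'=\frac{n^2}{2Z}=:\Lambda_1\quad\text{for every }j.$$
Consequently,
$$\Lambda_2:=\sum_j\sigma_j^2\Psi_j(\infty)=n^2v-\Lambda_1\bar R\ge0.$$
Multiply (16) by $\sigma_j^2$ and sum over $j$. By (12), (13), and $n\ge1$,
$$\sum_j\sigma_j^2\,\mathbb Eu_{L+1,j}^2\ge(2-10n\epsilon)nvL-\Lambda_1H-\Lambda_2\mathbb EM_L-O(\ln L).$$
The constant in $O(\ln L)$ is independent of the protocol and of the history.

Let $G'$ be the block's gradient sum, so that $G'_j=\sigma_j(u_{L+1,j}-\zeta_{1,j})/\sqrt{1+\epsilon}$. Use $(u-\zeta)^2\ge u^2/(1+\epsilon)-\zeta^2/\epsilon$ and $\Lambda_1\bar R+\Lambda_2=n^2v$ to conclude that
$$(1+\epsilon)^2\,\mathbb E\|G'\|^2\ge(1-10n\epsilon)nvL-\Lambda_1\Big(H-\frac{\bar RL}n\Big)-\Lambda_2\Big(\mathbb EM_L-\frac Ln\Big)-O(\ln L). \tag{17}$$

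**Step 5: The whole horizon.** Take $n=1/p$ and $\bar R=B+\ln(e/p)$. We may assume $12n\epsilon<1$. Apply Gibbs' inequality with the reference distribution that gives mass $1/(1+p)$ to silence and $p2^{-b}/(1+p)$ to each word. This shows that
$$H\le pL+(B+\ln n)\,\mathbb EM_L.$$
With $\Lambda=\Lambda_1(B+\ln n)+\Lambda_2\ge0$, inequality (17) becomes
$$\mathbb E\big[(1+\epsilon)^2\|G'\|^2+\Lambda(M_L-pL)\big]\ge(1-10n\epsilon)nvL-O(\ln L). \tag{18}$$

Run $\lfloor T/L\rfloor$ blocks, followed by zero costs. Inequality (18) holds for each block given its past, and the variable in brackets is bounded independently of $T$. The budget forces the terms $M_L-pL$ to sum to at most $pL$. By the choice of subspaces, the total gradient sum $G$ satisfies $\|G\|^2=\sum_{\text{blocks}}\|G'\|^2$.

Azuma's inequality therefore gives, with probability tending to one as $T\to\infty$,
$$\frac{\|G\|^2}T\ge(1-12n\epsilon)nv-O\Big(\frac{\ln L}L\Big)-o(1).$$
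The expected regret is $\mathbb E\|G\|$, since the learner's expected cost is zero. Let $T\to\infty$, then $L\to\infty$, and take the supremum over $d$. ∎

## Appendix B: Proof of Theorem 4

**Lower bound.** Give zero costs to an agent of degree $d_{\min}$, and regard it as the learner. Give all other agents the same cost, generated as in Appendix A with $n=1$ and $\bar R=d_{\min}r$. Here $O_t$ is the tuple received from the learner's neighbors. Steps 1–4 apply unchanged, and the $\Lambda_2$ term of (17) can be dropped because $M_L\le L$.

By concavity, there is $\Lambda'\ge0$ with $h(q)+qB\le r+\Lambda'(q-p)$ for all $q\in[0,1]$. If $M'$ counts the neighbors' broadcasts in a block, then
$$H\le d_{\min}rL+\Lambda'(\mathbb EM'-d_{\min}pL).$$
The argument of Step 5 applies with $M'-d_{\min}pL$ in place of $M_L-pL$. The learner's expected regret is $(1-1/N)\mathbb E\|G\|$, so
$$\underline v^{\mathcal G}\ge(1-1/N)^2(1-12m^{-1/3})\,\nu_m(d_{\min}r).$$
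By (1), $\nu_m(x)\ge2(\tau-m\lambda_1)/x$. Take $m=\lceil d_e^{3/4}\rceil$.

**Delivery of messages.** We use the following multicast theorem [19]. If each of $N$ receivers in an acyclic network with unit-capacity edges has max-flow at least $x$ from a source, then a linear code over any field with more than $N$ elements delivers the same $x$ symbols to all of them.

Fix a small $\varepsilon>0$. A frame of $F_0$ slots has $e^{(r-o(1))F_0}$ possible patterns with at most $pF_0$ broadcasts. For large $F_0$, it therefore carries $N-1$ symbols from a field $\mathbb F$ with $|\mathbb F|>N$ and $\ln|\mathbb F|\ge(1-\varepsilon)rF_0/(N-1)$.

Fix a receiver. Give every other vertex a supply of $k$ and a capacity of $N-1$. A cut that deletes $x\ge k$ vertices has capacity at least $k(N-1)$. Deleting $x<k$ vertices leaves the graph connected, so such a cut must also remove all remaining supplies. Its capacity is at least
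$$x(N-1)+k(N-1-x)\ge k(N-1).$$
By the max-flow min-cut theorem, all supplies can be routed to the receiver along integral paths of length less than $N$. Pipelining delivers $kJ_0$ symbols from every agent within $J_0+N$ frames.

Expand the network in time. Represent each broadcast by $N-1$ unit edges into an auxiliary node that feeds all neighbors, and give each agent unlimited memory. Add a source joined to each agent by $kJ_0$ unit edges. Every agent's final copy has max-flow $NkJ_0$, so one linear code serves all agents. The symbols on the source edges are an invertible transform of the source message, and can thus be taken to be the agents' own messages.

For large $J_0$, we obtain an epoch of $F_1=(J_0+N)F_0$ slots in which every agent delivers an index and a sign to all others, with
$$w_M^2\ge(1-2\varepsilon)\frac{2krF_1}{N-1}. \tag{19}$$
Neither $F_1$ nor $M$ depends on the kernel. Agents stay silent in a final incomplete epoch, so the budget holds.

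**Upper bound.** In (5), the component of $Z$ along $e$ has mean $w_M$, and has variance at most 1 by the Gaussian Poincaré inequality. The orthogonal component is standard Gaussian and independent of it. Hence $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2\le\lambda_1+\tau/w_M^2$.

Let $g_l$ be the network's average subgradient in epoch $l$. By independence of the $N$ quantizers, $\hat g_l$ satisfies (6) with $\delta_j=1$ and
$$A=2\lambda_1+\frac4N\Big(\lambda_1+\frac\tau{w_M^2}\Big).$$
Let $J=\lceil T/F_1\rceil$. The model played differs from that of Lemma 1 by $2\eta\hat g_{l-1}$. Since $\|g_l\|^2\le\lambda_1$ and $\mathbb E\|\hat g_{l-1}\|^2\le A$, this adds at most $2\eta J\sqrt{\lambda_1A}=2\sqrt{\lambda_1J}$. Therefore
$$\overline v^{\mathcal G}\le F_1\big(\sqrt A+2\sqrt{\lambda_1}\big)^2=(1+o(1))\frac{4F_1\tau}{Nw_M^2}\qquad\text{as }\lambda_1/\tau\to0.$$
Substitute (19) and let $\varepsilon\to0$.

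For linear costs, gradients do not depend on the models. Each agent can then use its own gradients unquantized. This replaces the variance factor $1/N$ by $(N-1)/N^2$ and proves the last claim. ∎
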